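# A Counting Proof of the Risk Bound for Learner-Agnostic Robust Prefiltering

Claude

*Autonomous unpublished manuscript*

## Abstract

A contaminated dataset may be filtered once and then used by many different learners. Minchev, Dimitrov and Konstantinov formalized this as learner-agnostic robust prefiltering (LARP). Their main theorem bounds the worst-case risk of a family of Huber estimators after quantile prefiltering. We prove this theorem by one count and one application of Markov's inequality, without medians, quantile functions or uniform convergence. The proof keeps the original confidence level and the original argument of the smoothness function. It also gives explicit constants and covers every minimizer of the Huber loss. Tied observations receive consecutive ranks, and we show that the theorem is false if they all receive their lowest rank.

## 1 Introduction

A data provider who removes suspicious points before releasing a dataset rarely knows which estimator will be run on the remainder. The LARP framework of Minchev et al. (2026) therefore judges a filter by the largest risk it leaves to any learner in a given set. Their main feasibility result, Theorem 4.4, concerns scalar mean estimation under adversarial contamination. It says that after the tails of the sample are trimmed, each Huber estimator has squared error at most a robust estimation term plus the square of its own parameter, up to a constant factor.

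Their proof is a chain of comparisons. The estimator is compared with the filtered median, then with the contaminated median, clean empirical quantiles, population quantiles and finally the mean. The probabilistic link is the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with the sharp constant of Massart (1990). We show that these intermediate objects can all be omitted.

**Contributions.** Section 4.1 gives a self-contained proof in two short steps. A large error by any learner forces too many clean points into one of two fixed half-lines, and a binomial moment shows that this is unlikely. Section 4.2 adds a brief proof of the second upper bound of Minchev et al., which concerns oracle filters.

The main theorem needs a convention for ties. We trim by position in the sorted sample, which agrees with the printed definition whenever the values are distinct. If the printed formula is applied literally to repeated values, the theorem is false. Appendix B gives counterexamples and a corrected bound for that reading.

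## 2 Related work

The ingredients of our proof are classical. What we add is a direct arrangement of them that also accounts for the slightly off-centre window of the LARP filter.

**Monotone M-estimators.** Locating an M-estimator through the sign of its estimating equation goes back to Huber (1964). The observation that a majority of the sample outweighs the rest when the score is bounded is standard in the study of tail behaviour and breakdown (Jurečková, 1981; Huber, 1984). Minchev et al. use it to compare the estimator with the filtered median. We apply it at two deterministic thresholds.

**Medians under contamination.** The proof of Minchev et al. builds on Exercise 1.4 of Diakonikolas and Kane (2023). Finite-sample bounds for contaminated medians also appear in Altschuler et al. (2019) and in Agrawal et al. (2023, Appendix E.5), where the usual reduction to counting points in a half-line is explicit. The closest bound is Theorem 3.1 of de Juan and Mazuelas (2025) with blocks of size one, which is proved from order statistics, quantiles and Hoeffding's inequality. It could replace the DKW step of the original proof, but the other comparisons would remain.

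**Binomial tails.** We use the exponential moment estimate of Hoeffding (1963) and include its one-line proof. We apply it to the sum of two adjacent binomial tails, which is twice a mid-$p$ tail in the sense of Lancaster (1961).

## 3 Framework

We recall the setting of Minchev et al. (2026, Section 4.1).

**Learning setup.** The clean sample consists of $n$ independent draws from a distribution $\mathcal D$ on $\mathbb R$ with mean $\theta$. After seeing it, an adversary changes at most $\epsilon n$ entries. The result is an *$\epsilon$-contaminated sample* $S$, with sorted entries $X_{(1)}\le\dots\le X_{(n)}$.

**Definition 3.1 (Strict smoothness).** We call $\mathcal D$ *$(s,u)$-strictly smooth* if, for $X\sim\mathcal D$, both $\mathbb P(X\le\theta-s)$ and $\mathbb P(X\ge\theta+s)$ are less than $\frac12-u$.

**Learners.** For $\delta>0$, the Huber loss $H_\delta(x)$ equals $x^2/2$ when $|x|\le\delta$ and $\delta(|x|-\delta/2)$ otherwise. Its derivative $H_\delta'(x)$ is $x$ clipped to $[-\delta,\delta]$. On a nonempty sample $S'$, the learner $\hat\theta_\delta(S')$ returns any minimizer of $t\mapsto\sum_{x\in S'}H_\delta(x-t)$. For a set $\Delta$ of parameters, the learner-agnostic risk of a filter $F$ is

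$$
R_{agn}(F)=\max_{\delta\in\Delta}\big(\hat\theta_\delta(F(S))-\theta\big)^2 .
$$

**Quantile prefiltering.** For $p\in(0,\frac12-\frac1{2n})$, the filter $F^q_p$ keeps $X_{(i)}$ exactly when $|i-n/2|<pn$. These indices form an interval that is invariant under $i\mapsto n-i$. Hence, if the output is nonempty, the filter deletes the lowest $a$ entries and the highest $a+1$ entries for some $a\ge0$. The output is nonempty as soon as $n>1/(2p)$.

## 4 Theoretical analysis of learner-agnostic risk

### 4.1 Quantile prefiltering for scalar mean estimation

The following is Theorem 4.4 of Minchev et al., with the constants and the meaning of "sufficiently large $n$" made explicit.

**Theorem 4.1.** *Let $\mathcal D$ be $(s(u),u)$-strictly smooth for all $u\in[0,\epsilon_0)$. Fix $\epsilon\in[0,\epsilon_0)$ and $\delta_0\in(0,1)$, and let $n$ be large enough that*

$$
\eta:=\sqrt{\frac{\ln(2/\delta_0)}{2n}}\qquad\text{satisfies}\qquad \epsilon+\eta<\epsilon_0\quad\text{and}\quad\eta\le\tfrac13 .
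$$

*With probability at least $1-\delta_0$ over the clean sample,*

$$
\big|\hat\theta_\delta(F^q_p(S))-\theta\big|<s(\epsilon+\eta)+\delta \tag{1}
$$

*simultaneously for every $\epsilon$-contamination $S$, every $p$ with nonempty output, every $\delta>0$ and every choice of minimizer. In particular,*

$$
R_{agn}(F^q_p)\le 2\,s(\epsilon+\eta)^2+2\max_{\delta\in\Delta}\delta^2 .
$$

*Proof.* Write $s=s(\epsilon+\eta)$. Call $x$ *low* if $x\le\theta-s$ and *high* if $x\ge\theta+s$. Let $N_-$ and $N_+$ be the numbers of low and high points in the clean sample.

*Counting.* A minimizer $t$ satisfies $\sum H'_\delta(x-t)=0$, where the sum runs over the $m=n-2a-1$ retained points. Suppose $t\le\theta-s-\delta$. Each low point contributes at least $-\delta$ and every other point contributes exactly $\delta$, so at least $m/2>0$ retained points are low. The $a$ points deleted below them are then low too. Thus $S$ has at least $a+m/2=(n-1)/2$ low points. Likewise, $t\ge\theta+s+\delta$ forces at least $a+1+m/2=(n+1)/2$ high points. At most $\epsilon n$ entries were changed, so any failure of (1) implies

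$$
N_-\ge n(\tfrac12-\epsilon)-\tfrac12\qquad\text{or}\qquad N_+\ge n(\tfrac12-\epsilon)+\tfrac12 . \tag{2}
$$

*Probability.* Put $q=\frac12-\epsilon-\eta$. By smoothness, $N_-$ and $N_+$ are binomial with success probabilities below $q$. Let $B\sim\mathrm{Bin}(n,q)$ and $Z=B-n(q+\eta)$. Then (2) has probability at most

$$
\mathbb P(Z\ge-\tfrac12)+\mathbb P(Z\ge\tfrac12)\le 2\,\mathbb E\,e^{4\eta Z}, \tag{3}
$$

because $2e^{4\eta z}$ is at least $2e^{-2/3}>1$ for $z\ge-\frac12$ and at least $2$ for $z\ge\frac12$. The function $\varphi(\lambda)=\ln(1-q+qe^\lambda)$ has $\varphi(0)=0$, $\varphi'(0)=q$ and $\varphi''=\varphi'(1-\varphi')\le\frac14$, so $\varphi(4\eta)\le4\eta q+2\eta^2$. Therefore

$$
2\,\mathbb E\,e^{4\eta Z}=2e^{n\varphi(4\eta)-4\eta n(q+\eta)}\le2e^{-2n\eta^2}=\delta_0 .\qquad\blacksquare
$$

Event (2) involves only the clean sample and two fixed thresholds. This is why no uniform convergence is needed, and why $p$ and $\delta$ may even be chosen after seeing the data. Smoothness is used only at the level $\epsilon+\eta$.

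The terms $\pm\frac12$ in (2) come from the extra point that the filter deletes at the top. The original proof treats the median as preserved and does not account for this point. For example, $p=1/5$ turns $(1,2,3,4,5)$ into $(2,3)$. The value $2.5$ is then a Huber minimizer for every $\delta$, although the median of $S$ is $3$. Bounding the two tails together in (3) absorbs this asymmetry at no cost.

*Remark 4.2.* The condition $\eta\le\frac13$ says that $n\ge\frac92\ln(2/\delta_0)$, so it falls within the original assumption of large $n$. It can also be dropped altogether (Appendix A).

The Gaussian case, Corollary 4.5 of Minchev et al., follows directly.

**Corollary 4.3.** *If $\mathcal D=\mathcal N(\theta,\sigma^2)$, $\epsilon+\eta<\frac13$ and the filter's output is nonempty, then with probability at least $1-\delta_0$,*

$$
R_{agn}(F^q_p)\le 27\sigma^2\Big(\epsilon^2+\frac{\ln(2/\delta_0)}{2n}\Big)+3\max_{\delta\in\Delta}\delta^2 .
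$$

*Proof.* Let $\Phi$ be the standard normal distribution function. The function $\Phi(3u)-\frac12-u$ is concave for $u\ge0$ and vanishes at $0$. It is positive at $\frac13$, since $\Phi(1)>0.84>\frac56$, and hence on all of $(0,\frac13]$. We may therefore take $s(u)=3\sigma u$ there, and $s(0)=\sigma$. Now square (1) and use $(x+y+z)^2\le3(x^2+y^2+z^2)$. ∎

### 4.2 Oracle prefiltering

**Setup.** In the second model of Minchev et al., a filter $F^{o,t}_p$ with effectiveness $t\in[0,1]$ removes a fraction $p\in[0,1)$ of the data and leaves $n\max\{\epsilon-tp,0\}$ contaminated points. Each learner $l\in\mathcal L$ has constants $A_l>0$ and $B_l\ge0$. The model assumes that for each fixed $p$, with probability at least $1-\delta(n)$, the risks of all learners satisfy

$$
R_l\le A_l\,\frac{\max\{\epsilon-tp,0\}}{1-p}+\frac{B_l}{\sqrt{n(1-p)}} .
$$

Here $R_{agn}=\max_l R_l$. The next statement is their Theorem 4.6, whose original proof analyzes a minimax problem by calculus.

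**Theorem 4.4.** *If $t>\epsilon$, then for some $p$, with probability at least $1-\delta(n)$,*

$$
R_{agn}(F^{o,t}_p)\le\min\left\{\max_l\Big[A_lt+\frac{B_l^2}{4nA_l(t-\epsilon)}\Big],\ \frac{\max_lB_l}{\sqrt{n(t-\epsilon)}},\ \max_l\Big[A_l\epsilon+\frac{B_l}{\sqrt n}\Big]\right\}.
$$

*Proof.* Taking $p=0$ gives the third bound. Taking $p=\epsilon/t$ gives the second, since $1-\epsilon/t\ge t-\epsilon$. Choose whichever gives the smaller of these two deterministic numbers. The first bound is never below the third, because the AM–GM inequality gives

$$
\frac{B_l}{\sqrt n}\le A_l(t-\epsilon)+\frac{B_l^2}{4nA_l(t-\epsilon)} .\qquad\blacksquare
$$

## 5 Conclusion

The guarantee for quantile prefiltering depends on only two statistics of the clean sample: the numbers of points in two fixed half-lines. Contamination and trimming enter as additive corrections to these counts. A single binomial estimate then controls every adversary, trimming level and Huber learner at once.

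## References

- S. Agrawal, T. Mathieu, D. Basu and O.-A. Maillard. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. arXiv:2309.16563, 2023.
- J. Altschuler, V.-E. Brunel and A. Malek. Best arm identification for contaminated bandits. *Journal of Machine Learning Research* 20, 2019. arXiv:1802.09514.
- X. de Juan and S. Mazuelas. On the optimality of the median-of-means estimator under adversarial contamination. *NeurIPS*, 2025. arXiv:2510.07867.
- I. Diakonikolas and D. M. Kane. *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58:13–30, 1963.
- P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35:73–101, 1964.
- P. J. Huber. Finite sample breakdown of M- and P-estimators. *Annals of Statistics* 12:119–126, 1984.
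- J. Jurečková. Tail-behavior of location estimators. *Annals of Statistics* 9:578–585, 1981.
- H. O. Lancaster. Significance tests in discrete distributions. *Journal of the American Statistical Association* 56:223–234, 1961.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18:1269–1283, 1990.
- K. Minchev, D. I. Dimitrov and N. Konstantinov. LARP: Learner-agnostic robust data prefiltering. *Transactions on Machine Learning Research*, 2026. arXiv:2506.20573.

## A Proof of Remark 4.2

Neither appendix is needed for Theorem 4.1. Here we show that its conclusion also holds when $\eta>\frac13$.

Smoothness forces $q>0$, so $\eta<\frac12$ and $q\le\frac12-\eta<\frac16$. Inequality (3) holds with $4^Z$ in place of $e^{4\eta Z}$, because $2\cdot4^{-1/2}=1$. The function $(1+3q)4^{-q}$ increases on $[0,\frac16]$, where its logarithmic derivative is at least $2-\ln4>0$. Hence

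$$
\mathbb E\,4^Z=\big[(1+3q)\,4^{-q-\eta}\big]^n\le\big(\tfrac54-\tfrac32\eta\big)^n\le(1-2\eta^2)^n\le e^{-2n\eta^2}=\delta_0/2 .
$$

The second inequality follows from $(4\eta-1)(2\eta-1)\le0$. ∎

## B Discussion of tied observations

The formula printed by Minchev et al. assigns each observation $x$ the rank $\min\{i:X_{(i)}\ge x\}$, and keeps $x$ if this rank differs from $n/2$ by less than $pn$. Call this filter $\widetilde F_p$. It equals $F^q_p$ on samples with distinct values, so Theorem 4.1 applies to it on all such samples. In general, however, it keeps or deletes all copies of a value together, which an adversary can exploit.

**Proposition B.1.**

1. *In each of the following cases, for all large $n$, an adversary can make $R_{agn}(\widetilde F_p)$ arbitrarily large, although the smoothness hypothesis holds with $\epsilon_0=\frac12$:*
   - *$\mathcal D$ is a point mass, $0<\epsilon<\frac12$ and $\frac12-\epsilon<p<\frac12$;*
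   - *$\mathcal D$ is Gaussian, $\frac13<\epsilon<\frac12$ and $\frac12-\epsilon<p<2\epsilon-\frac12$.*
2. *If $\mathcal D$ has no atoms, Theorem 4.1 holds for $\widetilde F_p$ with $\epsilon+\eta$ replaced throughout by $\frac32\epsilon+\eta$.*

*Proof.* For part 1, replace $k=\lfloor\epsilon n\rfloor$ entries by a common value $M$ above the whole sample. Every copy receives rank $n-k+1$. Since $p>\frac12-\epsilon$, all copies are kept for large $n$.

For a point mass, all other entries receive rank $1$ and are deleted. For a Gaussian, almost surely $(\frac12+p-\epsilon)n+O(1)$ other entries are kept, which is fewer than $k$. In both cases the copies of $M$ form a strict majority of the output. The estimating equation then gives $\hat\theta_\delta>M-\delta$, and $M$ can be arbitrarily large.

For part 2, the clean values are almost surely distinct, so at most $\epsilon n$ positions in the sorted sample $S$ repeat the preceding value. The two filters agree at every other position.

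Suppose $\widetilde F_p(S)$ is nonempty. Its positions form an interval, say with $a'$ positions deleted below and $b'$ above. This interval contains the first copy of some value, so it meets the interval kept by $F^q_p$. The two intervals therefore differ in exactly $|a'-a|+|b'-(a+1)|$ positions, and this number is at most $\epsilon n$.

If (1) fails, the counting step now shows that $S$ has at least

$$
\frac{n+a'-b'}2\ge\frac{n-1-\epsilon n}2\ \text{ low points}\qquad\text{or}\qquad\frac{n-a'+b'}2\ge\frac{n+1-\epsilon n}2\ \text{ high points}.
$$

Subtracting the at most $\epsilon n$ changed entries gives (2) with $\frac32\epsilon$ in place of $\epsilon$. The probability step applies with the same substitution. ∎

Since the Gaussian counterexample works for every $\epsilon\in(\frac13,\frac12)$, the factor $\frac32$ in part 2 cannot be reduced.
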